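# Asymptotics of the Lasso for correlated data without a rate of dependence: an exact condition on the design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $\ell_1$ penalized generalized least squares estimator when the errors are stationary and weakly dependent. We derive its asymptotic distribution under a finite variance, with no rate of decay for the dependence coefficients and no continuity of the spectral density. Given a positive lower bound on the spectral density, we construct from the data a weight matrix that yields the same limit as the true inverse covariance. Both results rest on one condition on the design, and this condition is exact. For deterministic designs and spectral densities between two positive constants, three statements are equivalent: the periodograms of the design are uniformly integrable; the Lasso with known covariance has its normal limit for all such errors; some estimator attains that limit without knowing the covariance. We also give a consequence for model selection with more variables than observations.

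## 1 Introduction

Consider the linear model
$$Y=X\beta+\epsilon,\tag{1}$$
where $Y\in\mathbb R^n$, $\beta\in\mathbb R^M$ and the design $X$ has rows $X_1',\dots,X_n'$. The errors $\epsilon_1,\dots,\epsilon_n$ come from a strictly stationary sequence with mean zero and finite positive variance, and $\Sigma_n$ is their covariance matrix. The design is independent of the errors. It may be deterministic and it may change with $n$. For a positive definite matrix $W$ put
$$\hat\beta_n(W)=\arg\min_{b\in\mathbb R^M}\ \frac1n(Y-Xb)'W(Y-Xb)+\lambda_n\|b\|_{\ell_1}.\tag{2}$$

The choice $W=I_n$ gives the Lasso of Tibshirani (1996), see [17]. Its limit law for independent errors is due to Knight and Fu (2000), see [13]. Bunea and Gupta, see [3] and also [8], consider $W=\Sigma_n^{-1}$. Their Theorem 2.1 extends this limit law to weakly dependent errors, under quantitative conditions on the dependence coefficients. Their Theorem 2.2 states that any componentwise consistent estimate may replace $\Sigma_n^{-1}$. Section 2.2 shows that this is not enough, so the feasible case needs a different argument.

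The closest limit theorem for general designs is that of Hannan (1973), see [10] and the account of Caron (2019) in [4]. It requires summable martingale projections, and hence a continuous spectral density. Without a rate, Herrndorf (1983), see [11], showed that the central limit theorem can fail for the sample mean. Peligrad and Wu (2010), see [15], showed that it holds for a sinusoid at almost every frequency.

Efficient estimation with unknown covariance goes back to Hannan (1963) and Amemiya (1973), see [9] and [2]. Hidalgo and Robinson (2002), see [12], extended it to long memory. These works use linear representations of the errors and continuity of the spectral density away from a possible pole. The penalized versions of Wang, Li and Tsai (2007), of Chronopoulos, Chrysikou and Kapetanios, and of Nobari and Gibberd assume autoregressive errors, see [18], [5] and [14]. Adamek, Smeekes and Wilms (2023), see [1], treat the unweighted Lasso under rates of dependence and higher moments.

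Our results are expressed through the periodogram of the design,
$$J_n(\omega)=\frac1n\,\mathbb E\Big|\sum_{t=1}^nX_te^{it\omega}\Big|^2.\tag{3}$$
They go beyond the earlier work in three ways.

1. In Section 2.1 we obtain the limit law of $\hat\beta_n(\Sigma_n^{-1})$ with no rate of dependence, under a uniform integrability condition on $J_n$.
2. In Section 2.2 we give an explicit $\hat W_n$ with $\hat\beta_n(\hat W_n)-\hat\beta_n(\Sigma_n^{-1})=o_P(n^{-1/2})$. The errors may be nonlinear, have only two moments, and have a nowhere continuous spectral density. The estimated weights then converge at no guaranteed rate. The main new step is to separate them from the errors by averaging over time shifts.
3. In Section 2.3 we prove that uniform integrability of $J_n$ is necessary for each of these conclusions. For the second, necessity holds for all estimators, even with Gaussian errors.

The resulting equivalence, Theorem 2.3, is our main result. To our knowledge no such characterization was known, even without a penalty. Section 2.4 gives examples, Section 3 treats model selection, and Section 4 states the limits of the results. The appendices contain the auxiliary lemmas.

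Several tools are borrowed. Martingale approximation comes from Gordin (1969), see [7], and from [10]. The function $\Phi$ below appears in [15], and the convexity argument follows [13]. Lemma B.2 is a van Trees argument, see Gill and Levit [6].

*Notation.* Let $\mu$ be the uniform probability on the circle $\mathbb T$. Integrals over frequencies and convolutions are taken with respect to $\mu$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(\mu)$ and $\|\cdot\|$ for that of $L^2(\mathbb P)$. Vectors in $\mathbb R^n$ are extended by zero to $\mathbb Z$. For a finitely supported sequence $a$, put $\tilde a(\omega)=\sum_ta_te^{it\omega}$ and $a'\epsilon=\sum_{t\in\mathbb Z}a_t\epsilon_t$. The Toeplitz matrix $\Gamma_n(g)$ has entries $\int ge^{i(t-s)\omega}$, so $\Gamma_n(g)a$ lists the Fourier coefficients $1,\dots,n$ of $g\tilde a$. The Fejér kernel is $F_m(\omega)=m^{-1}|\sum_{t=1}^me^{it\omega}|^2$.

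### 1.1 Weak dependence

As in [3], a sequence is *s-weakly dependent* if there are numbers $\theta_r\downarrow0$ such that
$$|\mathrm{Cov}(h(\epsilon_{i_1},\dots,\epsilon_{i_u}),k(\epsilon_{j_1},\epsilon_{j_2}))|\le \mathrm{Lip}(k)\,\theta_r\tag{4}$$
whenever $i_1\le\dots\le i_u\le j_1-r$, $j_1\le j_2$, $|h|\le1$ and $k$ is bounded and Lipschitz. Every square integrable causal function $\epsilon_t=g(\zeta_t,\zeta_{t-1},\dots)$ of an i.i.d. sequence has this property. To see it, replace $\epsilon_{j_1}$ and $\epsilon_{j_2}$ by their conditional expectations given their last $r$ innovations.

We need less than (4). Write $\epsilon_t=\epsilon_0\circ T^t$ with $T$ invertible and measure preserving. Let $\mathcal F_t=T^{-t}\mathcal F_0$ be an increasing filtration, independent of the design, and let $\mathbb E_-=\mathbb E(\cdot\mid\mathcal F_{-\infty})$. Our condition is
$$\epsilon_0\in L^2(\mathcal F_\infty),\qquad \mathbb E_-\epsilon_0=0,\qquad \mathbb E_-(\epsilon_0\epsilon_h)=\mathbb E(\epsilon_0\epsilon_h)\ \text{ for all }h.\tag{W}$$
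For the natural filtration, (4) gives $\mathbb E|\mathbb E(k\mid\mathcal F_{j_1-r})-\mathbb Ek|\le\mathrm{Lip}(k)\theta_r$. Hence $\mathbb E_-k=\mathbb Ek$, and (W) follows by truncation. Condition (W) also holds for strongly mixing sequences and for two-sided functions of i.i.d. sequences.

Let $H$ be the range of the projection $\mathcal P_0=\mathbb E(\cdot\mid\mathcal F_0)-\mathbb E(\cdot\mid\mathcal F_{-1})$. Put
$$D_j=\mathcal P_0\epsilon_j,\qquad \Phi(\omega)=\sum_jD_je^{-ij\omega},\qquad f(\omega)=\|\Phi(\omega)\|^2,\qquad w=1/f.$$
The series converges in $L^2(\mu\otimes\mathbb P)$. Orthogonality and Parseval's identity give
$$a'\epsilon=\sum_u\Big(\sum_ja_{u+j}D_j\Big)\circ T^u,\qquad \|a'\epsilon\|^2=\int f|\tilde a|^2.\tag{5}$$
Thus $f$ is the spectral density and $\Sigma_n=\Gamma_n(f)$.

We call a process *elementary* if it has the form $\xi_t=\sum_{|j|\le r}G_j\circ T^{t-j}$ with bounded real $G_j\in H$. We then write $\Psi=\sum_jG_je^{-ij\omega}$. By the computation in (5), $\epsilon-\xi$ has spectral density $\|\Phi-\Psi\|^2$.

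## 2 Results on the asymptotic distribution of the Lasso estimate

In this section $M$ and $\beta$ are fixed, and $n$ may run through any infinite set of integers. Put
$$C_n=\frac1nX'\Sigma_n^{-1}X,\qquad S_n=\frac1{\sqrt n}X'\Sigma_n^{-1}\epsilon,\qquad \ell_n=\frac1n\max_i\mathbb E|X_i|^2.$$

### 2.1 The limit law when $\Sigma_n$ is known

**Assumption 2.1** $C_n$ converges in probability to a nonrandom positive definite matrix $C$. Moreover $\sum_i\mathbb E|X_i|^2=O(n)$ and $\mathbb E\max_i|X_i|^2=o(n)$.

**Assumption 2.2** The errors satisfy (W).

**Assumption 2.3** There are an open set $\mathcal O\subset\mathbb T$ and a compact set $K\subset\mathcal O$, both possibly empty, such that $\Phi$ is continuous and nonzero on $\mathcal O$, as a map into $L^2(\mathbb P)$, and the functions $(f+1/f)J_n1_{K^c}$ are uniformly integrable with respect to $\mu$.

The main case is $K=\mathcal O=\emptyset$, where no continuity is required. The case $K=\mathcal O=\mathbb T$ covers short memory errors with no condition on $J_n$.

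**Theorem 2.1:** *Let Assumptions 2.1–2.3 hold and let $\sqrt n\lambda_n\to\lambda_0\ge0$. Then*
$$\sqrt n\,(\hat\beta_n(\Sigma_n^{-1})-\beta)\xrightarrow{d}\arg\min_u\{u'Cu-2u'S+\lambda_0\,\mathrm{pen}(u)\},$$
*where $S\sim N(0,C)$ and $\mathrm{pen}(u)=\sum_{\beta_j\ne0}u_j\,\mathrm{sgn}(\beta_j)+\sum_{\beta_j=0}|u_j|$. If $\lambda_0=0$, the limit is $N(0,C^{-1})$.*

**Proof:** Fix $u\in\mathbb R^M$ and put $x=Xu/\sqrt n$ and $b=\Sigma_n^{-1}x$. Then $\mathbb E|\tilde x|^2\le|u|^2J_n$. For functions depending on $X$, write $\|g\|_f^2=\mathbb E\int f|g|^2$.

The equations $\Sigma_nb=x$ say that $\tilde b$ is the orthogonal projection of $w\tilde x$ onto the span of $e^{i\omega},\dots,e^{in\omega}$ in $L^2(f\,d\mu)$. Given $\eta>0$, take the polynomial $p$ of Lemma A.1(ii) and define $a$ by $\tilde a=p\tilde x$. Then $\|\tilde a-w\tilde x\|_f\le|u|\eta$.

Outside $\{1,\dots,n\}$ the sequence $a$ has a bounded number of nonzero entries, each with second moment $O(\ell_n)$. Deleting them changes $\tilde a$ by $o(1)$ in $\|\cdot\|_f$. Since a projection is a best approximation and $\eta$ is arbitrary,
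$$\|\tilde b-w\tilde x\|_f\to0.\tag{6}$$
By Pythagoras' theorem,
$$u'C_nu=\int f|\tilde b|^2=\int w|\tilde x|^2+o_P(1).\tag{7}$$

For fixed $p$ we have $|a|=O_P(1)$ and $\max_t|a_t|=o_P(1)$. Lemma A.2(ii), applied conditionally on $X$, shows for every elementary process that
$$\limsup_n\Big|\mathbb Ee^{ia'\epsilon}-\mathbb Ee^{-\frac12\int f|\tilde a|^2}\Big|\le2|u|\,\|p\|_\infty\sup_n\Big(\int\|\Phi-\Psi\|^2J_n\Big)^{1/2}.$$
By Lemma A.1(iii) the left side is zero. Replacing $a$ by $b$ changes each expectation by at most $\|\tilde a-\tilde b\|_f\le|u|\eta+o(1)$. Since $b'\epsilon=u'S_n$, we obtain $\mathbb Ee^{iu'S_n}\to e^{-u'Cu/2}$. Thus $S_n\xrightarrow{d}S$.

Let $\Lambda(A,s,l)$ be the minimizer of $u'Au-2u's+l\,\mathrm{pen}(u)$. By strict convexity it is continuous in $(A,s,l)$ for positive definite $A$ and $l\ge0$. The vector $\sqrt n(\hat\beta_n(\Sigma_n^{-1})-\beta)$ minimizes
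$$u'C_nu-2u'S_n+n\lambda_n\big(\|\beta+u/\sqrt n\|_{\ell_1}-\|\beta\|_{\ell_1}\big).$$
The last term equals $\sqrt n\lambda_n\mathrm{pen}(u)$ on a ball whose radius tends to infinity, and $\Lambda(C_n,S_n,\sqrt n\lambda_n)=O_P(1)$. A local minimizer of a convex function is global. Hence, with probability tending to one,
$$\sqrt n(\hat\beta_n(\Sigma_n^{-1})-\beta)=\Lambda(C_n,S_n,\sqrt n\lambda_n).\tag{8}$$
The continuous mapping theorem completes the proof. ■

### 2.2 The limit law when $\Sigma_n$ is estimated

Componentwise consistency of the weights does not preserve the limit. Let the errors be independent random signs, let $X=(1,\dots,1)'$ and $z=(1,-1,\dots,1,-1)'$ with $n$ even, and put $W=I_n+(Xz'+zX')/(2n)$. This matrix is positive definite and its entries are within $1/n$ of those of $\Sigma_n^{-1}$. Yet for $\lambda_n=0$,
$$\sqrt n(\hat\beta_n(W)-\beta)=(X+z/2)'\epsilon/\sqrt n,$$
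whose limiting variance is $5/4$ instead of $1$.

We therefore specify the weights. Fix $\kappa>0$ and a bandwidth $m=m_n$. For a finitely supported real sequence $y$ put
$$\hat f_y=F_m*\frac{|\tilde y|^2}{n},\qquad \hat w_y=F_m*\frac1{\max(\hat f_y,\kappa)}.\tag{9}$$
The first function is Bartlett's spectral estimate. The second is an even trigonometric polynomial of degree less than $m$, with values in $(0,1/\kappa]$. Let $e$ be the vector of ordinary least squares residuals, and set
$$\hat W_n=\Gamma_n(\hat w_e),\qquad \hat C_n=\frac1nX'\hat W_nX,\qquad \hat S_n=\frac1{\sqrt n}X'\hat W_n\epsilon.$$

**Theorem 2.2:** *Let the hypotheses of Theorem 2.1 hold. Suppose that $f\ge\kappa$, $m\to\infty$ and $m^3\ell_n\to0$. Then $\hat C_n\to C$ in probability and*
$$\sqrt n\,\big(\hat\beta_n(\hat W_n)-\hat\beta_n(\Sigma_n^{-1})\big)\xrightarrow{P}0.$$

**Note:** If $\mathbb E|X_i|^2$ is bounded, any $m\to\infty$ with $m=o(n^{1/3})$ is allowed. The choice does not depend on the law of the errors.

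**Proof:** Proposition 2.2 below gives $\hat C_n-C_n=o_P(1)$ and $\hat S_n-S_n=o_P(1)$. The argument for (8) therefore applies to $\hat\beta_n(\hat W_n)$, with $\hat C_n,\hat S_n$ in place of $C_n,S_n$. The claim follows because $\Lambda$ is uniformly continuous on compact sets. ■

Both propositions use two simple facts. First, $X'X/n\ge\kappa C_n$, so $n\ell_n$ stays away from zero and $m=o(n^{1/3})$.

Second, $y\mapsto\hat f_y(\omega)^{1/2}$ is a seminorm for each $\omega$, and $\int\hat f_y=|y|^2/n$. The map $t\mapsto1/\max(t^2,\kappa)$ has Lipschitz constant $2\kappa^{-3/2}$. Therefore
$$\|\hat w_y-\hat w_z\|_2\le2\kappa^{-3/2}|y-z|/\sqrt n.\tag{10}$$

Call a sequence of functions on $\mathbb T$ *negligible* if it is uniformly bounded and tends to zero both in $L^1(\mu)$ and uniformly on compact subsets of $\mathcal O$. When a process appears as a subscript in (9), we use its values at times $1,\dots,n$.

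**Proposition 2.1:** *Under the hypotheses of Theorem 2.2, the functions $\omega\mapsto\mathbb E|\hat w_\epsilon(\omega)-w(\omega)|$ form a negligible sequence.*

**Proof:** Fix $\eta>0$ and a compact set $K_1\subset\mathcal O$. Take $\xi$ from Lemma A.1(iv) and put $q=\|\Phi-\Psi\|^2$. Write $\bar g=F_m*F_n*g$. If $g$ is integrable and continuous on $\mathcal O$, then $\bar g\to g$ in $L^1$ and uniformly on $K_1$. This is Fejér's argument, since $F_m*F_n$ tends to zero uniformly outside each neighbourhood of the origin.

We have $\mathbb E\hat f_{\epsilon-\xi}=\bar q$, and (W) gives $\mathbb E_-\hat f_\epsilon=\bar f$. The seminorm property and the conditional Minkowski inequality yield
$$\mathbb E\big|\hat f_\epsilon^{1/2}-\hat f_\xi^{1/2}\big|\le\bar q^{1/2},\qquad \mathbb E\big|(\mathbb E_-\hat f_\xi)^{1/2}-\bar f^{1/2}\big|\le\bar q^{1/2}.$$
Consequently
$$\mathbb E\big|\hat f_\epsilon^{1/2}-f^{1/2}\big|\le2\bar q^{1/2}+\big(\mathbb E|\hat f_\xi-\mathbb E_-\hat f_\xi|\big)^{1/2}+|\bar f-f|^{1/2}.$$
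By Lemma A.2(iii), both the integral of the right side and its supremum over $K_1$ are at most $2\eta+o(1)$. Hence $\mathbb E|1/\max(\hat f_\epsilon,\kappa)-w|$ is negligible. Convolve with $F_m$ and apply Lemma A.1(i). ■

**Proposition 2.2:** *Under the hypotheses of Theorem 2.2, $\hat C_n-C_n\to0$ and $\hat S_n-S_n\to0$ in probability.*

**Proof:** Let $x=Xu/\sqrt n$ with $|u|=1$.

*The residuals.* We have $\mathbb E|X'\epsilon|^2/n=\int fJ_n=O(1)$ and $X'X/n\ge\kappa C_n$. Thus $|e-\epsilon|=O_P(1)$. By (10) and the bound on the degree,
$$\|\hat w_e-\hat w_\epsilon\|_2=O_P(n^{-1/2}),\qquad\|\hat w_e-\hat w_\epsilon\|_\infty=O_P(\sqrt{m/n}).\tag{11}$$

*The quadratic term.* By independence, Proposition 2.1 and Lemma A.1(i),
$$\mathbb E\int|\hat w_\epsilon-w||\tilde x|^2\le\int\mathbb E|\hat w_\epsilon-w|\,J_n\to0.$$
Since $u'\hat C_nu=\int\hat w_e|\tilde x|^2$, the first claim follows from (7) and (11).

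*Reduction of the linear term.* For $h\in\mathbb Z$ put $Z_h=\sum_{t=1}^nx_t\epsilon_{t+h}$. Then $\mathbb EZ_h^2\le\int fJ_n=O(1)$. Let $Z_h^\circ$ be the same sum restricted to $1\le t+h\le n$. Writing $g_h$ for the Fourier coefficients of an even function $g$, we have
$$u'\hat S_n=\sum_{|h|<m}(\hat w_e)_hZ_h^\circ .$$
Each difference $Z_h-Z_h^\circ$ has at most $m$ terms, so
$$\sum_{|h|<m}\mathbb E(Z_h-Z_h^\circ)^2\le2m^3\ell_n\|\epsilon_0\|^2\to0.$$
By the Cauchy–Schwarz inequality we may replace $Z_h^\circ$ by $Z_h$. By (11) we may then replace $\hat w_e$ by $\hat w_\epsilon$, at a cost $O_P(\sqrt{m/n})$.

Next, $\sum_h(F_m*w)_hZ_h=a'\epsilon$ with $\tilde a=(F_m*w)\tilde x$. By Lemma A.1(i) and (6), this equals $u'S_n+o_P(1)$. It remains to prove that
$$R=\sum_{|h|<m}v_hZ_h\xrightarrow{P}0,\qquad\text{where } v=\hat w_\epsilon-F_m*w.$$
Here $|v|\le1/\kappa$, and $(\mathbb Ev^4)^{1/2}$ is negligible by Proposition 2.1.

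*Averaging over shifts.* Let $v^{(s)}$ be computed from $\epsilon_{1+s},\dots,\epsilon_{n+s}$. By stationarity, $\sum_hv_h^{(s)}Z_{h+s}$ has the same law as $R$. The function $\hat w_y$ is unchanged when $y$ is translated, and the two stretches of errors differ in $2s$ places. So (10) gives $\mathbb E\|v^{(s)}-v\|_2^2=O(m/n)$ for $1\le s\le m$, and therefore
$$\mathbb E\Big|\sum_{|h|<m}(v_h^{(s)}-v_h)Z_{h+s}\Big|=O(m/\sqrt n)=o(1).$$

Put $z_l=Z_l1\{-m<l\le2m\}$. For $1\le s\le m$, the sum $\sum_hv_hZ_{h+s}$ is the $s$-th Fourier coefficient of $v\tilde z$. Averaging over $s$ and using Bessel's inequality,
$$\mathbb E|R|\le\Big(\frac1m\,\mathbb E\int v^2|\tilde z|^2\Big)^{1/2}+o(1).\tag{12}$$

Given $\eta>0$, take $\xi$ from Lemma A.1(iii). Split $z=z^{(1)}+z^{(2)}$ according to $\epsilon=\xi+(\epsilon-\xi)$. Each of the $3m$ entries of $z^{(2)}$ has second moment at most $\eta^2$, so
$$\frac1m\,\mathbb E\int v^2|\tilde z^{(2)}|^2\le3\eta^2/\kappa^2 .$$
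Given $X$, the variable $\tilde z^{(1)}(\omega)$ is a linear form in $\xi$. Its coefficients have squared norm $3m(F_{3m}*|\tilde x|^2)(\omega)$. The function $v$ is independent of $X$. Hence the conditional Cauchy–Schwarz inequality and Lemma A.2(i) give
$$\frac1m\,\mathbb E\int v^2|\tilde z^{(1)}|^2\le3c_\xi\int(\mathbb Ev^4)^{1/2}\,(F_{3m}*J_n)=3c_\xi\int\big(F_{3m}*(\mathbb Ev^4)^{1/2}\big)J_n .$$
This tends to zero by Lemma A.1(i). Since $\eta$ is arbitrary, (12) gives $\mathbb E|R|\to0$. ■

### 2.3 Necessity of the condition on the design

In this subsection the design is deterministic, $\max_i|X_i|^2=o(n)$, and $X'X/n$ converges to a positive definite matrix. Let $\mathcal E$ be the class of centred, strictly stationary, s-weakly dependent sequences with $1\le f\le2$. Say that an estimator $\check\beta_n$ *has the oracle limit* for a given error law if
$$C_n^{1/2}\sqrt n(\check\beta_n-\beta)\xrightarrow{d}N(0,I_M)\quad\text{for every }\beta .$$

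**Theorem 2.3:** *Let $\sqrt n\lambda_n\to0$, and define $\hat W_n$ with $\kappa=1$, $m\to\infty$ and $m^3\ell_n\to0$. The following are equivalent.*

*(a) The periodograms $J_n$ are uniformly integrable.*

*(b) $\hat\beta_n(\Sigma_n^{-1})$ has the oracle limit for every error law in $\mathcal E$.*

*(c) $\hat\beta_n(\hat W_n)$ has the oracle limit for every error law in $\mathcal E$.*

*(d) Some estimator computed from $(X,Y)$ has the oracle limit for every Gaussian error law in $\mathcal E$.*

**Proof:** Under (a), Assumption 2.3 holds with $K=\mathcal O=\emptyset$. Since $X'X/(2n)\le C_n\le X'X/n$, every subsequence has a further subsequence on which Assumption 2.1 holds. Theorems 2.1 and 2.2 then give (b) and (c). Clearly (c) implies (d).

If (a) fails, Proposition 2.3 below rules out (b), and Proposition 2.4 rules out (d). For the latter, note that a Gaussian sequence with $1\le f\le2$ is a causal linear process and so belongs to $\mathcal E$. ■

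Suppose from now on that (a) fails. Then it fails for some column of $X$. Let $x$ be that column divided by its norm. There are $c_0\in(0,1]$, an infinite set $\mathcal N$ and numbers $b_n\to\infty$ such that the symmetric sets $A_n=\{|\tilde x|^2>b_n\}$ satisfy
$$\int_{A_n}|\tilde x|^2\ge c_0,\qquad\mu(A_n)\le1/b_n\qquad(n\in\mathcal N).\tag{13}$$

**Proposition 2.3:** *If (a) fails, there is an error law in $\mathcal E$ with $\Sigma_n=I_n$ for which the conclusion of Theorem 2.1 fails whenever $\lambda_0=0$ or $\beta$ has no zero coordinate.*

**Proof:** We construct a sequence of stationary white noises of unit variance. Let $\epsilon^{(0)}$ be i.i.d. standard normal and let $n_0=1$.

At step $k$, choose $n_k>n_{k-1}$ in $\mathcal N$. Let $\phi^\pm=\sum_{j\ge0}\phi_j^\pm e^{ij\omega}$ be the outer functions with
$$|\phi^\pm|^2=1\pm\tfrac12 1_{A_{n_k}},\qquad \phi_0^\pm=(1\pm\tfrac12)^{\mu(A_{n_k})/2}.$$
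Their coefficients are real. Since $\mu(A_n)\to0$, we can take $n_k$ so large that $\|\phi^\pm-1\|_2\le2^{-k}/n_{k-1}$.

Let $(\tau_t)$ be a stationary chain on $\{+,-\}$, independent of everything constructed so far. At each time it is redrawn uniformly with probability $p_k>0$, and otherwise it keeps its value. Define
$$\epsilon^{(k)}_t=\sum_{j\ge0}\phi_j^{\tau_{t-j}}\epsilon^{(k-1)}_{t-j}.$$
The terms are orthogonal. The covariance at lag $h\ge0$ is $\frac12\sum_\pm\sum_j\phi^\pm_j\phi^\pm_{j+h}$. So the spectral density is $(|\phi^+|^2+|\phi^-|^2)/2=1$. Also $\|\epsilon_0^{(k)}-\epsilon_0^{(k-1)}\|\le2^{-k}/n_{k-1}$.

For $n=n_k$ put $a_u^\pm=\sum_jx_{u+j}\phi_j^\pm$, so that $x'\epsilon^{(k)}=\sum_ua_u^{\tau_u}\epsilon_u^{(k-1)}$. As $p_k\to0$, dominated convergence gives
$$\mathbb E\big((x'\epsilon^{(k)})^2\mid\tau_0=-\big)\to|a^-|^2=\int|\phi^-|^2|\tilde x|^2\le1-c_0/2.$$
Choose $p_k$ so that the left side is at most $1-c_0/4$. Let $E_k$ be the event $\{\tau_0=-\}$ for this chain. It has probability $1/2$.

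The $L^2$ limit $\epsilon$ of the $\epsilon^{(k)}$ is a stationary white noise. It is a causal function of the i.i.d. sequence formed by $\epsilon^{(0)}$ and the innovations of all the chains. Hence it belongs to $\mathcal E$. For $n=n_k$ we have $\|x'(\epsilon-\epsilon^{(k)})\|\le2^{-k}$.

Given all the chains, $x'\epsilon^{(k)}$ is centred normal with some variance $V_k$. Suppose that $x'\epsilon\xrightarrow{d}N(0,1)$. Then $\mathbb Ee^{-t^2V_k/2}\to e^{-t^2/2}$ for every $t$, so $V_k\to1$ in probability. This forces $\liminf_k\mathbb E(V_k\mid E_k)\ge1$, which contradicts the choice of $p_k$.

Thus $S_n$ does not converge to $N(0,C)$. It is bounded in probability, so (8) still holds. In the stated cases $\Lambda(C,\cdot,\lambda_0)$ is an affine bijection, and the proposition follows. ■

Let $\delta\in(0,1)$ be the constant of Lemma B.2. Let $\mathcal S$ be the set of even functions with $1\le f\le1+\delta$. It is a complete metric space for the $L^1$ distance.

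**Proposition 2.4:** *Suppose (a) fails, and let $\check\beta_n$ be any sequence of estimators. For all $f$ in a dense $G_\delta$ subset of $\mathcal S$, it does not have the oracle limit under Gaussian errors with spectral density $f$.*

**Proof:** Draw $\beta\sim N(0,I_M)$ independently of the errors. Let $W=\Gamma_n(f)^{-1}$ and $\beta_f=(X'WX)^{-1}X'WY$. Put
$$U=x'X(\beta_f-\beta),\qquad\Delta=x'X(\check\beta_n-\beta),\qquad \nu=\mathrm{Var}(U)=x'X(X'WX)^{-1}X'x .$$
Then $1\le\nu\le2$, because $x$ is a unit vector in the column space of $X$. Define
$$r_n(f)=\mathbb Ee^{-\Delta^2/(2\nu)}.$$
For fixed $n$ this is continuous on $\mathcal S$, since a nondegenerate Gaussian law depends continuously on its covariance in total variation. If $\check\beta_n$ has the oracle limit at $f$, then $\Delta/\sqrt\nu\xrightarrow{d}N(0,1)$, and so $r_n(f)\to2^{-1/2}$.

Given $Y$, the vector $\beta$ is normal with covariance $(X'WX+I)^{-1}$ and mean $\beta_f-(X'WX+I)^{-1}\beta_f$. So $U$ is conditionally normal with mean $O_P(n^{-1/2})$ and variance $\nu+O(1/n)$, uniformly in $f$. The difference $\Delta-U$ is a function of $Y$. A Gaussian integral now gives, uniformly in $f$,
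$$r_n(f)=2^{-1/2}\,\mathbb Ee^{-(\Delta-U)^2/(4\nu)}+o(1)\le2^{-1/2}\,\mathbb Ee^{-(\Delta-U)^2/8}+o(1).$$

Apply Lemma B.2 conditionally on $\beta$. For every $f_0\in\mathcal S$ and every large $n\in\mathcal N$, some $f$ within distance $8/b_n$ of $f_0$ satisfies
$$r_n(f)<2^{-1/2}(1-c_2/2).$$
Hence, for each $N$, the set of $f$ satisfying this inequality for some $n\ge N$ is open and dense. By Baire's theorem the intersection of these sets is a dense $G_\delta$. On it, $r_n(f)$ does not tend to $2^{-1/2}$. ■

### 2.4 Illustrative examples

#### 2.4.1 Short memory errors

If $\sum_j\|D_j\|<\infty$ and $f>0$ everywhere, Assumption 2.3 holds with $K=\mathcal O=\mathbb T$. This is Hannan's dependence condition, and it covers causal invertible ARMA processes. Theorem 2.2 then applies to every design satisfying Assumption 2.1, with no linearity and no moment beyond the second.

#### 2.4.2 Deterministic designs

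The Rudin–Shapiro signs $\rho_t$ satisfy $|\sum_{t\le n}\rho_te^{it\omega}|\le5\sqrt n$, see [16]. For this design Assumption 2.3 holds whenever $1/f$ is integrable. The spectral density may have infinitely many poles. In contrast, an intercept or a sinusoid violates condition (a).

Condition (a) cannot be read from the limiting autocorrelations of the design, on which the classical theory is based. For $n=q^2$, repeat the block $\rho_1,\dots,\rho_q$ a total of $q$ times. The limiting autocorrelations are unchanged. But the periodogram has integral one and is at most $25F_q(q\omega)$, so it tends to zero in measure and (a) fails.

Stationarity cannot be dropped. Take the errors $\epsilon_t$ that Proposition 2.3 gives for an intercept. Then $\rho_t\epsilon_t$ is an s-weakly dependent white noise for which the Rudin–Shapiro design loses the normal limit.

#### 2.4.3 Random designs

Let the rows be centred and stationary, and let $g$ be the trace of their spectral density matrix. Then $J_n=F_n*g$. Assumption 2.3 holds if $f$ and $1/f$ are bounded. It also holds if $g$ is bounded and $1/f$ is integrable. An intercept may be added when $\Phi$ is continuous and nonzero near the origin: take for $K$ a small closed arc around $0$.

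## 3 Results on model selection consistency of the Lasso estimate

The same weights can be used when $M=M_n$ exceeds $n$. Let $X$ be deterministic with normalized columns $x_j=X_{\cdot j}/\sqrt n$. Let $I^*$ be the support of $\beta$ and $s$ the vector of its signs on $I^*$. The coefficients may depend on $n$, but $I^*\neq\emptyset$ and $s$ are fixed.

**Assumption 3.1** The errors satisfy (W) and $f\ge\kappa$. The entries of $X$ are uniformly bounded, and the family $\{f|\tilde x_j|^2\}_{n,j}$ is uniformly integrable.

**Assumption 3.2** $(C_n)_{I^*I^*}$ converges to a positive definite matrix $C$. For some $d>0$,
$$\max_{j\notin I^*}|(C_n)_{jI^*}C^{-1}s|\le1-d,\qquad\min_{j\in I^*}|\beta_j|\ge\lambda_n\|C^{-1}s\|_\infty .$$

**Assumption 3.3** $m\to\infty$, $m^3/n\to0$ and $(m+\log M)/(n\lambda_n^2)\to0$. Moreover, either $\inf_n\lambda_n>0$, or there is $c$ with $\mathbb Ee^{a'\epsilon}\le e^{c|a|^2}$ for all real $a$.

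The first inequality in Assumption 3.2 is the irrepresentable condition of Zhao and Yu (2006), see [19]. The last step of the proof is their argument.

**Theorem 3.1:** *Let Assumptions 3.1–3.3 hold, and let $\hat W_n=\Gamma_n(\hat w_e)$ for any residuals with $|e-\epsilon|^2=o_P(n)$. Then the support $\hat I$ of $\hat\beta_n(\hat W_n)$ satisfies $\mathbb P(\hat I=I^*)\to1$. If $\bar\beta$ is obtained by applying the procedure of Section 2.2 to the columns in $\hat I$ with zero penalty, then $\sqrt n(\bar\beta-\beta)_{I^*}\xrightarrow{d}N(0,C^{-1})$.*

**Proof:** The proof of Proposition 2.1, with $\mathcal O=\emptyset$, uses only (W), $f\ge\kappa$, $m\to\infty$ and $m^2/n\to0$. With (10) it gives $\|\hat w_e-w\|_2=o_P(1)$. By uniform integrability, $\max_j|(\hat W_n-\Gamma_n(w))x_j|=o_P(1)$.

Relation (6) does not use the convergence of $C_n$, so it holds along every sequence of columns. Since $f\ge\kappa$, it gives $\max_j|(\Gamma_n(w)-\Sigma_n^{-1})x_j|\to0$. Hence the entries of $\hat C_n-C_n$ tend to zero uniformly, in probability.

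Put $z=X'\hat W_n\epsilon/n$. The vector $\hat W_nx_j$ has bounded norm and lies in a nonrandom space $L_j$ of dimension at most $m$. Let $\xi$ satisfy the exponential bound of Assumption 3.3. A union bound over $\frac12$-nets of size $5^m$ gives
$$\max_j\sup_{a\in L_j,\,|a|\le1}|a'\xi|=O_P(\sqrt{m+\log M}).$$
In the second case of Assumption 3.3, take $\xi=\epsilon$. In the first, take $\xi$ elementary, by Lemma A.2(i). The remainder contributes $O(|\epsilon-\xi|/\sqrt n)$ to $\|z\|_\infty$, and its mean can be made arbitrarily small. In both cases $\|z\|_\infty=o_P(\lambda_n)$.

Define $b$ to be zero outside $I^*$, with
$$b_{I^*}=\beta_{I^*}+(\hat C_n)_{I^*I^*}^{-1}(z_{I^*}-\lambda_ns/2)=\beta_{I^*}-\tfrac12\lambda_n\big(C^{-1}s+o_P(1)\big).$$
Its signs equal $s$ with probability tending to one. Also
$$\max_{j\notin I^*}\frac2n\big|X_{\cdot j}'\hat W_n(Y-Xb)\big|\le\lambda_n(1-d+o_P(1)).$$
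These are the optimality conditions for (2), with strict inequality outside $I^*$. Since $(\hat C_n)_{I^*I^*}$ is invertible, $b$ is the unique minimizer. The last assertion follows from Theorem 2.2 applied to the columns in $I^*$, because with zero penalty the estimation error does not depend on $\beta$. ■

**Remark:** Least squares over an $\ell_1$ ball of fixed radius $B\ge\|\beta\|_{\ell_1}$ supplies suitable residuals. Indeed $|e-\epsilon|^2\le4B\|X'\epsilon\|_\infty$, which is $o_P(n)$ by the argument used for $z$.

## 4 Conclusion

The limit law of the weighted Lasso needs no rate of weak dependence, and estimating the covariance costs nothing to first order, provided the design does not concentrate its energy on vanishing sets of frequencies. Theorem 2.3 shows that this proviso is exact for both statements. If it fails, an uncorrelated weakly dependent sequence destroys the normal limit, and no estimator adapts even to Gaussian errors.

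The results have limits. They concern a fixed stationary error law satisfying (W), and we do not treat the a-weak dependence also considered in [3]. The estimator uses a known lower bound on $f$. Assumption 2.3 excludes the case, treated in [12] for linear processes, in which the product of the spectral densities of regressors and errors is not integrable. Finally, Theorem 3.1 keeps the number of relevant variables fixed.

## Appendix A

### Approximation and limit lemmas for weakly dependent errors

**Lemma A.1:** *Let Assumptions 2.2 and 2.3 hold, let $\sup_n\int J_n<\infty$, and let $\eta>0$.*

*(i) If $(u_r)$ is negligible, then $\sup_n\int|u_r|(1+f)J_n\to0$, and $F_{m_r}*u_r$ is negligible whenever $m_r\to\infty$. If a scalar or Hilbert space valued function $g$ is bounded on $\mathbb T$ and continuous on $\mathcal O$, then the pointwise norm of $F_r*g-g$ is negligible.*

*(ii) There is an even real trigonometric polynomial $p$ with $\sup_n\int(p-w)^2fJ_n\le\eta^2$.*

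*(iii) There is an elementary process with $\sup_n\int\|\Phi-\Psi\|^2J_n\le\eta^2$.*

*(iv) For each compact $K_1\subset\mathcal O$ there is an elementary process with $\int\|\Phi-\Psi\|^2\le\eta^2$ and $\|\Phi-\Psi\|\le\eta$ on $K_1$.*

**Proof:** (i) On $K$, use uniform convergence and the boundedness of $f$. Outside $K$, use bounded convergence in measure and the uniform integrability of $(1+f)J_n\le2(f+w)J_n$. The other claims hold because the Fejér kernels are an approximate identity.

(ii) For $B>\max_Kw$ put $w_B=\min(w,B)$. Then
$$\int(w-w_B)^2fJ_n\le\int_{K^c\cap\{w>B\}}wJ_n,$$
which is small uniformly in $n$ when $B$ is large. Take $p=F_r*w_B$ with $r$ large, and use (i).

(iii) For $B>\max_Kf$ put $\Phi_B=\Phi\min(1,\sqrt{B/f})$. Then
$$\int\|\Phi-\Phi_B\|^2J_n\le\int_{K^c\cap\{f>B\}}fJ_n,$$
which is again uniformly small. By (i), $\Phi_B$ may be replaced by $F_r*\Phi_B$. This polynomial has real coefficients in $H$, because $\Phi_B(-\omega)=\overline{\Phi_B(\omega)}$. Bounded elements are dense in $H$, as one sees by applying $\mathcal P_0$ to truncations. Approximate the finitely many coefficients by bounded ones.

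(iv) By Fejér's theorem, $F_r*\Phi\to\Phi$ in $L^2$ and uniformly on $K_1$. Approximate the coefficients as in (iii). ■

**Lemma A.2:** *Assume (W), and let $\xi$ be elementary.*

*(i) There is $c_\xi$ such that $\mathbb Ee^{a'\xi}\le e^{c_\xi|a|^2}$ for real $a$, and $(\mathbb E|a'\xi|^4)^{1/2}\le c_\xi|a|^2$ for complex $a$.*

*(ii) For real nonrandom finitely supported $a$,*
$$\Big|\mathbb Ee^{ia'\epsilon}-e^{-\frac12\int f|\tilde a|^2}\Big|\le2\Big(\int\|\Phi-\Psi\|^2|\tilde a|^2\Big)^{1/2}+o(1),$$
*where the last term tends to zero as $\max_t|a_t|\to0$, uniformly for bounded $|a|$.*

*(iii) If $m^2/n\to0$, then $\sup_\omega\mathbb E|\hat f_\xi(\omega)-\mathbb E_-\hat f_\xi(\omega)|\to0$.*

**Proof:** As in (5), $a'\xi=\sum_ud_u$ with martingale differences $d_u=(\sum_ja_{u+j}G_j)\circ T^u$. They satisfy $\sum_u\|d_u\|_\infty^2=O(|a|^2)$. Part (i) follows from the Azuma–Hoeffding bound.

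We next record a law of large numbers. If $V\in L^2(\mathcal F_\infty)$, the sequence $(V-\mathbb E_-V)\circ T^t$ has a spectral density, by the computation in (5). Its covariances therefore tend to zero. Expanding the variance shows that
$$\Big\|\sum_tc_t(V-\mathbb E_-V)\circ T^t\Big\|\to0\quad\text{if}\quad\sum_t|c_t|=O(1),\ \ \max_t|c_t|\to0.\tag{14}$$

(ii) Put $\sigma_u^2=\mathbb E(d_u^2\mid\mathcal F_{u-1})$, $Q=\sum_u\sigma_u^2$ and $Q_0=\mathbb E_-Q=\mathbb E_-(a'\xi)^2$. These variables are uniformly bounded. Apply (14) with $V=\mathbb E(G_jG_l\mid\mathcal F_{-1})$ and $c_u=a_{u+j}a_{u+l}$. This gives $Q-Q_0\to0$ in $L^2$.

By Taylor expansion,
$$\mathbb E(e^{id_u+\sigma_u^2/2}\mid\mathcal F_{u-1})=1+O(\|d_u\|_\infty^3).$$
Since $\sum_u\|d_u\|_\infty^3\to0$, telescoping gives $\mathbb E_-e^{ia'\xi+Q/2}=1+o(1)$ uniformly. Multiplying by $e^{-Q_0/2}$ and taking expectations, we obtain $\mathbb Ee^{ia'\xi}=\mathbb Ee^{-Q_0/2}+o(1)$.

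By (W), $\mathbb E_-(a'\epsilon)^2=\int f|\tilde a|^2$. The conditional Minkowski inequality thus gives
$$\mathbb E\Big|Q_0^{1/2}-\Big(\int f|\tilde a|^2\Big)^{1/2}\Big|\le\|a'(\epsilon-\xi)\| .$$
The maps $t\mapsto e^{it}$ and $t\mapsto e^{-t^2/2}$ are 1-Lipschitz, and (ii) follows.

(iii) Let $\hat\gamma(h)=n^{-1}\sum_{t=1}^{n-h}\xi_t\xi_{t+h}$. The supremum is at most
$$2\sum_{0\le h<m}\mathbb E|\hat\gamma(h)-\mathbb E_-\hat\gamma(h)|.$$
The terms with $h\le2r$ tend to zero by (14). For $h>2r$, the product $\xi_t\xi_{t+h}$ is $\mathcal F_{t+h+r}$-measurable and has conditional mean zero given $\mathcal F_{t+h-r-1}$. So $\mathbb E_-\hat\gamma(h)=0$, and products more than $2r$ apart are uncorrelated. Hence $\mathbb E\hat\gamma(h)^2=O(1/n)$ uniformly in $h$, and these terms contribute $O(m/\sqrt n)$. ■

## Appendix B

### Results leading to Proposition 2.4

We keep the setting of (13). Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the column space of $X$.

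**Lemma B.1:** *There is $c_1\in(0,1]$ such that, for all large $n\in\mathcal N$, there are finitely many disjoint symmetric sets $I_l\subset\mathbb T$ with*
$$\mu(I_l)\le\frac1n,\qquad\sum_l\mu(I_l)\le\frac8{b_n},\qquad\sum_l|\Pi\,\Gamma_n(1_{I_l})x|^2\ge c_1 .$$

**Proof:** Define $y(\omega)\in\mathbb R^n$ by $y(\omega)_t=2\,\mathrm{Re}(\tilde x(\omega)e^{-it\omega})$. For $B\subset[0,\pi]$ we have $\Gamma_n(1_{B\cup-B})x=\int_By$.

*Step 1.* We claim that for a small constant $\sigma>0$ the set
$$G=\{\omega\in[0,\pi]:|\Pi y(\omega)|<\sigma\sqrt n\,|\tilde x(\omega)|\}$$
has $\mu(G)\le c_0/(4n)$. Suppose not, and put $q=2M+2$. The length of $G$ exceeds $c_0/n$. So we can successively choose $\omega_0,\dots,\omega_M\in G$ at distance at least $c_0/(qn)$ from each other and from $0$ and $\pi$. The $q$ nodes $\pm\omega_k$ are then $c_0/(qn)$-separated on the circle.

Let $n'=\lfloor n/q\rfloor$ and fix $j$. For each node $\psi\ne\omega_j$, at circular distance $d_\psi$ from $\omega_j$, put $h_\psi=\min(n',\lfloor\pi/d_\psi\rfloor)$. Then $h_\psi d_\psi$ lies between a positive constant and $\pi$. Consider
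$$g(\omega)=\frac1{n'}\sum_{t=1}^{n'}e^{it(\omega-\omega_j)}\prod_{\psi\ne\omega_j}\frac{1-e^{ih_\psi(\omega-\psi)}}{1-e^{ih_\psi(\omega_j-\psi)}} .$$
This polynomial has frequencies in $\{1,\dots,n\}$. It equals $1$ at $\omega_j$ and vanishes at the other nodes. It satisfies $\|g\|_2\le c_3/\sqrt n$, with $c_3$ depending only on $c_0$ and $M$.

Put $y_k=y(\omega_k)/(\sqrt n|\tilde x(\omega_k)|)$. Pair the coefficients of $g$ with $\sum_k\alpha_ky_k$ and use the Cauchy–Schwarz inequality. This gives
$$|\alpha_j|\le c_3\Big|\sum_k\alpha_ky_k\Big|\qquad\text{for all real }\alpha\text{ and all }j.$$
Since $X$ has $M$ columns, there is $\alpha$ with $\max_k|\alpha_k|=1$ for which $\sum_k\alpha_ky_k$ is fixed by $\Pi$. Then $1\le c_3(M+1)\sigma$. This is false for $\sigma=1/(2c_3(M+1))$, and the claim follows.

Since $|\tilde x|^2\le n$, the claim and (13) give
$$\int_{A_n\cap[0,\pi]}|\Pi y|^2\ge n\sigma^2c_0/4.\tag{15}$$

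*Step 2.* Fix an integer $L$ with $4/L^2\le\sigma^2c_0/8$. Divide $[0,\pi]$ into $N=Ln$ equal arcs $B_l$. Keep those which meet $A_n$, and put $I_l=B_l\cup-B_l$. Then $\mu(I_l)=1/N$.

On each arc,
$$\sup_{B_l}|\tilde x|^2\le2N\int_{B_l}|\tilde x|^2+2\pi\int_{B_l}\Big|\frac{d}{d\omega}|\tilde x|^2\Big| .$$
The sum of the right sides over all arcs is at most $N+2\pi n\le8N$. Hence at most $8N/b_n$ arcs are kept, which proves the second assertion.

Parseval's identity gives $\int|dy/d\omega|^2\le4n^3$. The Poincaré inequality on an arc of length $\pi/N$ gives
$$\int_{B_l}|\Pi y|^2\le2N\Big|\int_{B_l}\Pi y\Big|^2+N^{-2}\int_{B_l}|dy/d\omega|^2 .$$
Sum over the kept arcs and use (15). We obtain
$$2N\sum_l|\Pi\,\Gamma_n(1_{I_l})x|^2\ge n\sigma^2c_0/4-4n/L^2\ge n\sigma^2c_0/8 .$$
Take $c_1=\min(1,\sigma^2c_0/(16L))$. ■

**Lemma B.2:** *Let $\delta=c_1/2$. There is $c_2>0$ with the following property. For every large $n\in\mathcal N$ and every $f_0\in\mathcal S$, there is a prior on $\{f\in\mathcal S:\int|f-f_0|\le8/b_n\}$ such that, when $f$ is drawn from it and $\epsilon\sim N(0,\Gamma_n(f))$,*
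$$\mathbb Ee^{-(\Delta(\epsilon)-U)^2/8}\le1-c_2\quad\text{for every measurable }\Delta .$$
*Here $U=x'P\epsilon$, with $P=X(X'WX)^{-1}X'W$ and $W=\Gamma_n(f)^{-1}$.*

**Proof:** Let $f$ equal $1+t_l$ on $I_l$ and $f_0$ elsewhere. The $t_l$ are independent with density $\varpi(t)\propto t^4(\delta-t)^4$ on $[0,\delta]$. Write $\Gamma_l=\Gamma_n(1_{I_l})$. Then $\sum_l\Gamma_l^2\le\sum_l\Gamma_l\le I_n$ and $\mathrm{tr}\,\Gamma_l\le1$.

Let $p(t,\epsilon)$ be the joint density, and put
$$h_l=x'\Gamma_l\Pi\epsilon,\qquad\partial=\sum_lh_l\frac{\partial}{\partial t_l},\qquad\Xi=\partial\log p .$$
The coefficients $h_l$ do not depend on $t$. The density and its first derivatives in $t$ vanish on the boundary of the cube. Integration by parts in $t$ therefore gives
$$\mathbb E(\Xi\mid\epsilon)=0,\qquad\mathbb E(U\Xi)=-\mathbb E\,\partial U,\qquad\mathbb E\,\Xi^2=-\mathbb E\,\partial^2\log p .\tag{16}$$

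We first bound $\mathbb E(U\Xi)$ from below. We have $\partial P/\partial t_l=-P\Gamma_lW(I-P)$ and $PW^{-1}\Pi=0$. Hence
$$-\mathbb E(\partial U\mid t)=x'PQx,\qquad Q=\sum_l\Gamma_l\Pi\Gamma_l,\qquad0\le Q\le I_n .$$
Let $\bar X$ be an orthonormal basis of the column space of $X$. Then
$$P-(I-\Pi)=\bar X(\bar X'W\bar X)^{-1}\bar X'(W-I)\Pi .$$
Its operator norm is at most $\delta$, because $(1+\delta)^{-1}I\le W\le I$. Since $\Pi x=0$, Lemma B.1 yields
$$\mathbb E(U\Xi)\ge x'Qx-\delta\ge\delta .\tag{17}$$

We next bound $\mathbb E\,\Xi^2$. Put $A=\sum_lh_l\Gamma_l$ and $z=W\epsilon$. Direct differentiation gives
$$-\partial^2\log p=\sum_lh_l^2\,|(\log\varpi)''(t_l)|+z'AWAz-\tfrac12\mathrm{tr}(WAWA).$$
The trace is nonnegative. Since the sets $I_l$ are disjoint,
$$z'AWAz\le|Az|^2\le\sum_lh_l^2\,z'\Gamma_lz .$$
Given $t$, we have $\sum_l\mathbb E(h_l^2\mid t)\le2$ and $\mathbb E(z'\Gamma_lz\mid t)=\mathrm{tr}(\Gamma_lW)\le1$. Centred jointly normal variables satisfy $\mathbb E(N_1^2N_2^2)\le3\,\mathbb EN_1^2\,\mathbb EN_2^2$. Therefore
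$$\mathbb E\,\Xi^2\le2\,\mathbb E|(\log\varpi)''(t_1)|+6=:c_4^2<\infty .\tag{18}$$

By (16)–(18) and the Cauchy–Schwarz inequality, $\|U-g(\epsilon)\|\ge\delta/c_4$ for every bounded $g$.

Let $[\cdot]_B$ denote truncation to $[-B,B]$. Given $t$, the variable $U$ is centred normal with variance at most $2$. So $\|U-[U]_B\|\le\delta/(2c_4)$ for some $B$ depending only on $\delta$. Taking $g=[\Delta]_B$, we obtain
$$\mathbb E\min\big(4B^2,(\Delta-U)^2\big)\ge\|[U]_B-[\Delta]_B\|^2\ge\delta^2/(4c_4^2).$$
Finally, $1-e^{-y^2/8}$ is at least a positive constant times $\min(4B^2,y^2)$. This proves the lemma. ■
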